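# A singular value criterion for the tractability of approximation by shallow networks in the Gaussian $L^2$ norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^q$, and suppose that $f$ and $\nabla f$ have norm at most 1 in $L^2(\gamma)$. Let $E_n(f)$ be the distance in this space from $f$ to the sums of $n$ ridge functions, with no restriction on the weights. Let $\rho_r(f)$ be the distance in $L^2(\gamma\times\gamma)$ from the kernel $f((x+y)/\sqrt2)$ to the kernels of rank at most $r$. An elementary argument gives $\rho_{nk}(f)\le E_n(f)+k^{-1/2}$. We prove a converse: if $0<\varepsilon\le1$ and $s=\log(3r/\varepsilon)$, then

$$E_N(f)\le\rho_r(f)+\varepsilon\quad\text{for }N\ge(2+q/s)^{18s},\qquad E_N(f)\le3\rho_r(f)+2\varepsilon\quad\text{for }N\ge e^{36s^2}.$$

The constant 18 cannot be replaced by one below $1/10$. Consequently, shallow networks approximate a sequence of such functions in $L^2(\gamma)$ without the curse of dimensionality if and only if the associated linear problem is free of the curse. If $f$ is also bounded in $L^4(\gamma)$, then $\rho_r(f)$ can be estimated from a number of function values independent of $q$, and sigmoidal networks with output weights of equal modulus obey similar bounds. We also treat exponential sums and Gaussian radial basis function networks.

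*MSC:* 41A25; 41A30; 41A63; 47B35

*Keywords:* Tractability; Neural networks; Ridge functions; Hankel operators; Fock space

## 1. Introduction

Many problems in learning and scientific computing call for the approximation of a function of a large number $q$ of variables by a shallow network. We measure the error in the real space $L^2=L^2(\gamma)$, where $\gamma=\gamma_q$ is the standard Gaussian measure on $\mathbb R^q$. Let $\mathscr R_n$ be the set of functions

$$x\mapsto\sum_{j=1}^n g_j(x\cdot y_j),\qquad |y_j|=1,\quad g_j\in L^2(\gamma_1).$$

This set contains every network with one hidden layer of $n$ square integrable neurons, whatever its activation functions and weights. The basic complexity question is to estimate

$$E_n(f):=\inf_{g\in\mathscr R_n}\|f-g\|_2,\qquad n(f,\varepsilon):=\min\{n\ge1:E_n(f)\le\varepsilon\}.\tag{1.1}$$

For a sequence $f_q\in L^2(\gamma_q)$, the problem is *polynomially tractable* if $n(f_q,\varepsilon)$ is bounded by a polynomial in $q$ and $1/\varepsilon$. We call it *free of the curse of dimensionality* if $\log n(f_q,\varepsilon)=o(q)$ for every $\varepsilon>0$.

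The standard positive results start from an integral representation of $f$, as in the work of Barron [3]. Mhaskar [18] identified approximation by networks with equal weights with a problem of quasi-Monte Carlo integration. In this way he obtained uniform bounds on the whole space with explicit dependence on $q$; see also [19,20]. Exponential lower bounds are known for specially constructed functions [10–12]. These results do not say how to decide to which side a given function belongs. For linear problems in Hilbert spaces, by contrast, tractability is decided by a sequence of singular values [22].

There is a natural linear problem attached to $f$. Put

$$K_f(x,y):=f\Big(\frac{x+y}{\sqrt2}\Big),\qquad \rho_r(f):=\inf_{a_j,b_j\in L^2}\Big\|K_f-\sum_{j=1}^r a_j\otimes b_j\Big\|_{L^2(\gamma\times\gamma)}.\tag{1.2}$$

It is, up to a smoothness factor, no harder than (1.1).

**Theorem 1.1.** *If $f$ and its weak gradient are square integrable with respect to $\gamma$, then for all integers $n,k\ge1$,*

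$$\rho_{nk}(f)\le E_n(f)+k^{-1/2}\|\nabla f\|_2.\tag{1.3}$$

**Proof.** Let $P_k$ be the orthogonal projection onto the polynomials of degree less than $k$. The Hermite expansion gives

$$\|f-P_kf\|_2\le k^{-1/2}\|\nabla f\|_2.\tag{1.4}$$

By rotation invariance, $P_k$ maps a ridge function to a ridge polynomial $p(x\cdot y)$ with $\deg p<k$. The kernel associated with such a polynomial has rank at most $k$. Thus $K_{P_kg}$ has rank at most $nk$ for $g\in\mathscr R_n$. Since $f\mapsto K_f$ is an isometry,

$$\rho_{nk}(f)\le\|f-P_kg\|_2\le\|f-P_kf\|_2+\|f-g\|_2.\qquad\square$$

The idea of this proof is old. It underlies Sylvester's catalecticant bound [13] and the partial derivative method of Nisan and Wigderson [21]. Recent rank arguments give lower bounds for ridge sums under product measures [11] and for sums of coherent states [9,25].

Our first aim is to reverse Theorem 1.1. In one variable, the singular values of Hankel operators control rational and exponential approximation [1,4]. In many variables there are two obstacles. The best approximation in (1.2) is usually not a function of $x+y$. Moreover, a function whose kernel has rank exactly $r$ need not be a limit of sums of $r$ exponentials, because there exist nonsmoothable Gorenstein algebras [13]. The theory of Hankel forms on the Fock space [15] compares operator norms with norms of the symbol, but its constants are exponential in $q$. We show nevertheless that rank $r$ can be converted into $(3r/\varepsilon)^{O(\log(q+2))}$ neurons, with an additional error $\varepsilon$. If the error may also grow by a constant factor, then $(3r/\varepsilon)^{O(\log(3r/\varepsilon))}$ neurons suffice in every dimension. Both statements assume $\|f\|_2,\|\nabla f\|_2\le1$.

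Our second aim is to show that, when also $\|f\|_4\le1$, the same singular values produce an approximate integral representation of the kind assumed in [18]. This leads to networks whose output weights have equal modulus.

All our results concern the Gaussian $L^2$ norm or an isometric copy of it. We make no claim about the uniform norm used in [18]. Also, the conversion is quasi-polynomial. It characterizes freedom from the curse and weak tractability exactly, but it does not characterize polynomial tractability.

Section 2 collects notation and examples. The main theorems are stated in Section 3 and applied to sigmoidal and radial basis function networks in Section 4. Section 5 contains the proofs.

## 2. Preparatory concepts

### 2.1. Gaussian measures

We write $\|\cdot\|_p$ for the norm of $L^p(\gamma)$, and $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ for the inner product and distance in $L^2$. For complex vectors, $z\cdot w=\sum z_jw_j$ is bilinear and $|z|$ is the Euclidean length. The facts in this subsection are standard [2,14].

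For a subspace $U\subseteq\mathbb R^q$, let $f_U$ be the conditional expectation of $f$ given the projection of $x$ onto $U$. This operation commutes with $P_k$. Directional derivatives satisfy $\partial_\theta P_{k+1}=P_k\partial_\theta$. A polynomial $p$ of degree $k$ satisfies $\|p\|_4\le3^{k/2}\|p\|_2$.

Let $\mathrm{He}_k$ be the monic Hermite polynomial, whose norm is $\sqrt{k!}$. With $x_S=\prod_{i\in S}x_i$ and $|y|=1$, Gaussian integration by parts gives

$$\int x_S\,g(x\cdot y)\,d\gamma(x)=y_S\int g\,\mathrm{He}_{|S|}\,d\gamma_1.\tag{2.1}$$

For $z\in\mathbb C^q$ put

$$e_z(x):=\exp(z\cdot x-z\cdot z/2),\qquad \kappa_z:=e^{-|z|^2/2}e_z.$$

Then $\int e_ze_w\,d\gamma=e^{z\cdot w}$ and $\|\kappa_z\|_2=1$. The functions $e_a$, $a\in\mathbb R^q$, span a dense subspace of $L^2$.

The *Bargmann transform* of $f$ is the entire function $\mathcal Bf(z):=\int fe_z\,d\gamma$. It is a polynomial if $f$ is. Throughout, $Z$ is a random vector in $\mathbb C^q$ with density $\pi^{-q}e^{-|z|^2}$. We have

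$$\mathbb E|\mathcal Bf(Z)|^2=\|f\|_2^2,\qquad |\mathcal Bf(z)|\le\|f\|_2\,e^{|z|^2/2}.\tag{2.2}$$

### 2.2. Hankel kernels

Let $H_f$ be the integral operator on $L^2$ with kernel $K_f$. It is self-adjoint and Hilbert–Schmidt, and

$$\langle f,h\rangle=\operatorname{tr}(H_fH_h).\tag{2.3}$$

Order its eigenvalues so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. By Schmidt's theorem,

$$\rho_r(f)^2=\sum_{j>r}\lambda_j^2.$$

Equivalently, $\rho_r(f)$ is the least root mean square error with which an $r$-dimensional linear space approximates the random translate $K_f(x,\cdot)$. We put

$$r(f,\varepsilon):=\min\{r\ge1:\rho_r(f)\le\varepsilon\}.$$

**Example 1.** If the translates of $f$ span a space of dimension $r$, then $\rho_r(f)=0$. This holds when $f$ is a polynomial whose derivatives of all orders, including order zero, span a space of dimension $r$.

**Example 2.** Let $\psi:\mathbb R\to\mathbb R$ be Lipschitz and not affine, and let $f_q(x)=\cos\big(\sum_j\psi(x_j)\big)$. The kernel $\exp\big(i\psi((x+y)/\sqrt2)\big)$ on $\mathbb R^2$ has Hilbert–Schmidt norm 1. It does not have rank one, since otherwise $e^{i\psi}$ would be a multiple of a character. Its operator norm $\sigma$ is therefore less than 1. Taking tensor powers and real parts gives

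$$\rho_r(f_q)^2\ge\|f_q\|_2^2-r\sigma^{2q}=\tfrac12+o(1)-r\sigma^{2q}.$$

By Theorem 1.1, $n(f_q,1/2)\ge c\,\sigma^{-2q}/q$ for large $q$, where $c>0$ depends on $\psi$. In particular, $\cos(|x_1|+\dots+|x_q|)$ suffers from the curse.

### 2.3. Function classes

We use the normalized classes

$$\mathscr W:=\{f:\|f\|_2\le1,\ \|\nabla f\|_2\le1\},\qquad\mathscr W_4:=\{f\in\mathscr W:\|f\|_4\le1\}.$$

A function bounded by $L$ and with Lipschitz constant $L$ belongs to $L\mathscr W_4$. Such a factor changes our bounds only by replacing $\varepsilon$ with $\varepsilon/L$.

Let $\mathscr X_n$ be the set of exponential sums $\operatorname{Re}\sum_{j=1}^nc_je^{z_j\cdot x}$, with $c_j\in\mathbb C$ and $z_j\in\mathbb C^q$.

Let $\mathscr H$ consist of the characteristic functions of closed half-spaces and their negatives, and let $\operatorname{conv}(\mathscr H)$ be its convex hull. Up to closure and a factor 2, this is the generalized convex hull of strips considered in [18].

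## 3. Tractability of approximation

In the rest of the paper, $r\ge1$ is an integer, $0<\varepsilon\le1$, and

$$s:=\log(3r/\varepsilon),\qquad A:=(2+q/s)^s.\tag{3.1}$$

Since $s\ge1$ and $A\ge2^s$, we have

$$A\ge2,\qquad 3r/\varepsilon\le A^{3/2}.\tag{3.2}$$

Our first theorem needs no smoothness. It is a stable multivariate form of Kronecker's theorem on Hankel operators of finite rank.

**Theorem 3.1.** *Let $\|f\|_2\le1$. Then $\rho_{2n}(f)\le\operatorname{dist}(f,\mathscr X_n)$ for all $n\ge1$, and*

$$\operatorname{dist}(f,\mathscr X_N)\le\rho_r(f)+2\varepsilon/3\qquad\text{for }N\ge A^{13}.\tag{3.3}$$

The next theorem is the converse of Theorem 1.1.

**Theorem 3.2.** *Let $f\in\mathscr W$.*

(a) *If $N\ge A^{18}$, then $E_N(f)\le\rho_r(f)+\varepsilon$.*

(b) *If $N\ge e^{36s^2}$, then $E_N(f)\le3\rho_r(f)+2\varepsilon$.*

**Corollary 3.1.** *Let $f_q\in L_q\mathscr W$ on $\mathbb R^q$, where $L_q\ge1$ and $\log L_q=o(q)$. Each of the following properties holds for $\nu=n(f_q,\varepsilon)$ if and only if it holds for $\nu=r(f_q,\varepsilon)$:*

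(a) *freedom from the curse: $\log\nu=o(q)$ for every fixed $\varepsilon$;*

(b) *weak tractability: $\log\nu=o(q+1/\varepsilon)$ as $q+1/\varepsilon\to\infty$.*

*If $L_q$ grows at most polynomially, the same is true of the property*

(c) *$\log\nu$ is bounded by a polynomial in $\log(q/\varepsilon)$.*

Apart from the numerical exponent, the quantity $A$ in Theorem 3.2(a) is the correct one.

**Theorem 3.3.** *Let $j\ge1$ be an integer, $q\ge48^2j$, $r=1$, and $\varepsilon=12^{-j}/4$. There is $f\in\mathscr W_4$ such that $E_N(f)\le\rho_r(f)+\varepsilon$ implies $N\ge A^{1/10}$.*

Letting $q\to\infty$ with $j$ fixed shows that no bound independent of $q$ is possible if the factor 3 in Theorem 3.2(b) is replaced by 1. We do not know whether $e^{36s^2}$ can be replaced there by a polynomial in $r/\varepsilon$.

The quantity $\rho_r(f)$ can be computed by a Monte Carlo method, in the manner of Koltchinskii and Giné [16].

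**Theorem 3.4.** *Let $\|f\|_4\le1$, and let $x_1,\dots,x_m,y_1,\dots,y_m$ be independent with law $\gamma$. Let $\hat\rho_r$ be the Frobenius distance from the matrix $m^{-1}(K_f(x_i,y_j))_{i,j=1}^m$ to the matrices of rank at most $r$. Then*

$$\mathbb E\,|\hat\rho_r^{\,2}-\rho_r(f)^2|\le4\sqrt{r/m}.$$

Thus $O(r^2\varepsilon^{-8})$ values of $f$ and one singular value decomposition determine $\rho_r(f)$ within $\varepsilon$, with probability at least $9/10$. For $f\in\mathscr W_4$, Theorems 1.1 and 3.2 then bound the required network size from both sides. The number of function values does not depend on $q$, and no network has to be trained.

**Example 3.** Let $F=\sum F_\alpha x^\alpha$ be a real form of degree $k\ge1$, with $\|F\|^2:=\sum\alpha!F_\alpha^2=1$. Suppose its derivatives of all orders span a space of dimension $r$. The polynomial $f=e^{-\Delta/2}F$ is obtained by replacing each monomial with the corresponding Hermite polynomial. It satisfies $\|f\|_2=1$ and $\|\nabla f\|_2=\sqrt k$, and $\rho_r(f)=0$ by Example 1.

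Apply Theorem 3.2(b) to $f/\sqrt k$, and project onto the Hermite polynomials of degree $k$. Each ridge function becomes a multiple of $e^{-\Delta/2}(x\cdot y)^k$. Hence $F$ is within $\varepsilon$ of a linear combination of $\exp(O(\log^2(3rk/\varepsilon)))$ $k$th powers of linear forms. For approximation in this norm, the lower bound of [21] therefore has a quasi-polynomial converse.

## 4. Applications

### 4.1. Neural networks

The networks constructed in [18] have equal output weights, and the target is assumed to lie in a generalized convex hull. For $f\in\mathscr W_4$, the singular values of $H_f$ supply such a representation approximately.

**Theorem 4.1.** *Let $f\in\mathscr W_4$, and let $(M,\tau)$ be either of the pairs*

$$\big(A^{100},\ \rho_r(f)+\varepsilon\big),\qquad\big(e^{200s^2},\ 3\rho_r(f)+2\varepsilon\big).$$

*Then*

$$\operatorname{dist}\big(f,M\operatorname{conv}(\mathscr H)\big)\le\tau.\tag{4.1}$$

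*Moreover, let $\phi:\mathbb R\to\mathbb R$ be a bounded Borel function with limits $0$ at $-\infty$ and $1$ at $+\infty$. For every $n\ge1$,*

$$\inf\Big\|f-\frac Mn\sum_{j=1}^n\sigma_j\,\phi(x\cdot y_j+b_j)\Big\|_2\le\tau+\frac M{\sqrt n},\tag{4.2}$$

*where the infimum is over $\sigma_j\in\{-1,1\}$, $y_j\in\mathbb R^q$, and $b_j\in\mathbb R$.*

In terms of integration, (4.1) is an inequality of Koksma–Hlawka type. Define the half-space discrepancy of $h\,d\gamma$ by

$$D(h):=\sup_{g\in\mathscr H}\langle g,h\rangle.$$

Then $|\int fh\,d\gamma|\le M\,D(h)+\tau\|h\|_2$ for every $h\in L^2$.

Taking $r=n\lceil\varepsilon^{-2}\rceil$ and using Theorem 1.1, we obtain (4.1) with

$$\tau\le3E_n(f)+5\varepsilon,\qquad\log M=O(\log^2(3n/\varepsilon)).$$

So, for $f\in\mathscr W_4$, unrestricted weights and activation functions save at most a quasi-polynomial number of neurons. For comparison, Vardi and Shamir [26] obtain polynomial weights for ReLU networks under much more general measures, at the price of additional layers. The implication from small weights to small width is used in [3,23].

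**Example 4.** Even when $\rho_r(f)=0$, the constant $M$ cannot be polynomial in $qr/\varepsilon$. Let $q=m^2$, regard $x$ as an $m\times m$ matrix, and put $f_0=\det x/\sqrt{m!}$. Its derivatives span the space of minors, so $\rho_r(f_0)=0$ for $r=4^m$. By (2.1) and Hadamard's inequality,

$$D(f_0)\le\max_{|y|=1}|\det y|=m^{-m/2}.$$

For $f=3^{-m/2}f_0\in\mathscr W_4$ and $\varepsilon=3^{-m/2}/2$, testing against $f_0$ shows that $\operatorname{dist}(f,M\operatorname{conv}(\mathscr H))\le\varepsilon$ requires $M\ge(m/3)^{m/2}/2$. On the other hand, $qr/\varepsilon=e^{O(m)}$.

### 4.2. Radial basis function networks

Let $\mathscr G_n$ be the set of Gaussian networks $\sum_{j=1}^nc_j\exp(-|x-y_j|^2/4)$, with $c_j\in\mathbb R$ and $y_j\in\mathbb R^q$. Let $G_n(g)$ be the distance from $g$ to $\mathscr G_n$ in the unweighted space $L^2(\mathbb R^q,dx)$.

**Theorem 4.2.** *Suppose that $g$ and $\nabla g+xg/2$ have norm at most 1 in $L^2(\mathbb R^q,dx)$. Put $f(x)=(2\pi)^{q/4}e^{|x|^2/4}g(x)$. Then $\rho_n(f)\le G_n(g)$ for all $n\ge1$, and*

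$$G_N(g)\le\rho_r(f)+\varepsilon\qquad\text{for }N\ge A^{22}.$$

No bound on the weights $c_j$ is asserted here.

## 5. Proofs

The argument proceeds by duality. If $h$ correlates with $f$ by more than $\rho_r(f)$, then the operator $H_fH_h$ is not small. Its Hilbert–Schmidt norm is a weighted $L^2$ norm of $\mathcal Bf\cdot\mathcal Bh$. A convexity property of the weighted $L^p$ norms then lets us pass from $p=2$ to $p=\infty$ without a loss exponential in $q$. This produces a single exponential that correlates with both $f$ and $h$.

We start with the convexity property. Monotonicity of the function $\Lambda$ below is a theorem of Carlen [7]. The use of stochastic control to prove inequalities for Gaussian integrals follows Borell [5] and Lehec [17].

**Proposition 5.1.** *For every nonzero polynomial $\Phi$ on $\mathbb C^q$, the function*

$$\Lambda(t):=t\log\mathbb E\,|\Phi(\sqrt t\,Z)|^{1/t},\qquad t>0,$$

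*is a convex function of $\log t$.*

**Proof.** Let $W$ be $2^{-1/2}$ times a standard Brownian motion in $\mathbb R^{2q}=\mathbb C^q$, so that $W_1$ has the law of $Z$. The formula of Boué and Dupuis [6] states that, for bounded Borel $\psi:\mathbb C^q\to\mathbb R$,

$$\log\mathbb Ee^{\psi(W_1)}=\sup_v\mathbb E\Big[\psi\Big(W_1+\int_0^1v_\tau\,d\tau\Big)-\int_0^1|v_\tau|^2d\tau\Big].\tag{5.1}$$

Here $v$ ranges over the progressively measurable $\mathbb C^q$-valued processes with $\mathbb E\int_0^1|v_\tau|^2d\tau<\infty$. Applying this to $\min(\psi,j)$ and taking the supremum over $j$ extends it to all Borel $\psi$ bounded below.

Fix $\delta>0$ and let $u=\frac12\log(|\Phi|^2+\delta)$. This function is smooth, plurisubharmonic, bounded below, and of at most logarithmic growth. Put

$$\Lambda_\delta(t)=t\log\mathbb E\exp\big(u(\sqrt tZ)/t\big).$$

For a nonzero complex number $\zeta$, the vector $\zeta W_1$ has the law of $|\zeta|Z$. Use (5.1) with $\psi(z)=u(\zeta z)/|\zeta|^2$, multiply by $|\zeta|^2$, and rename $\zeta v$ as $v$. This gives

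$$\Lambda_\delta(|\zeta|^2)=\sup_vJ_v(\zeta),\qquad J_v(\zeta):=\mathbb E\Big[u\Big(\zeta W_1+\int_0^1v_\tau\,d\tau\Big)-\int_0^1|v_\tau|^2d\tau\Big].$$

For fixed $v$, the expression under the expectation is subharmonic in $\zeta$. By dominated convergence and Fubini's theorem, $J_v$ is continuous and subharmonic on $\mathbb C$.

Let $0<t_0<t_1$, and let $\ell$ be the affine function with $\ell(\log t_i)=\Lambda_\delta(t_i)$ for $i=0,1$. The function $\ell(\log|\zeta|^2)$ is harmonic on the annulus $t_0\le|\zeta|^2\le t_1$ and dominates $J_v$ on its boundary. It therefore dominates $J_v$ throughout the annulus. Taking the supremum over $v$ gives $\Lambda_\delta(t)\le\ell(\log t)$ on $[t_0,t_1]$.

Thus $\Lambda_\delta$ is convex in $\log t$. By dominated convergence, $\Lambda_\delta\to\Lambda$ pointwise as $\delta\to0$. $\square$

The following identity belongs to the theory of Hankel forms on the Fock space (cf. [15]). We include its short proof.

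**Lemma 5.1.** *For $f,h\in L^2$,*

$$\|H_fH_h\|_{HS}^2=\mathbb E\,\big|(\mathcal Bf\cdot\mathcal Bh)(Z/\sqrt2)\big|^2.$$

**Proof.** With $F_i=\mathcal Bf_i$, we show that

$$\operatorname{tr}(H_{f_1}H_{f_2}H_{f_3}H_{f_4})=\mathbb E\,\big(F_1\overline{F_2}F_3\overline{F_4}\big)(Z/\sqrt2).\tag{5.2}$$

Both sides are real-linear in each $f_i$. The left side is bounded by $\prod\|f_i\|_2$. Applying the pointwise bound in (2.2) to $F_3,F_4$ and changing variables bounds the right side by

$$2^q\|f_3\|_2\|f_4\|_2\,\mathbb E|F_1F_2(Z)|\le2^q\prod\|f_i\|_2.$$

It is therefore enough to take $f_i=e_{a_i}$ with $a_i\in\mathbb R^q$. In this case $K_{f_i}=e_{a_i/\sqrt2}\otimes e_{a_i/\sqrt2}$ and $F_i(z)=e^{a_i\cdot z}$. Since $\mathbb Ee^{a\cdot Z+b\cdot\bar Z}=e^{a\cdot b}$, both sides of (5.2) equal $\exp\big((a_1+a_3)\cdot(a_2+a_4)/2\big)$.

The lemma is the case $f_1=f_2=f$, $f_3=f_4=h$. $\square$

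**Proposition 5.2.** *Let $\|f\|_2,\|h\|_2\le1$ and $\langle f,h\rangle>\rho_r(f)+\varepsilon/3$. Then there is $z\in\mathbb C^q$ such that*

$$\Big|\int f\kappa_z\,d\gamma\Big|\ge A^{-5}\qquad\text{and}\qquad\Big|\int h\kappa_z\,d\gamma\Big|\ge A^{-5}.$$

**Proof.** Let $Q$ be the orthogonal projection onto the span of the first $r$ eigenfunctions of $H_f$. By (2.3),

$$\langle f,h\rangle=\operatorname{tr}(QH_fH_h)+\operatorname{tr}((I-Q)H_fH_h)\le\sqrt r\,\|H_fH_h\|_{HS}+\rho_r(f).$$

Hence

$$\|H_fH_h\|_{HS}>e^{-s}.\tag{5.3}$$

Put $\Phi=\mathcal Bf\cdot\mathcal Bh$ and $\omega=\sup_z|\Phi(z)|e^{-|z|^2}$. We claim that (5.3) and $\|f\|_2,\|h\|_2\le1$ imply $\omega\ge A^{-4.9}$. This suffices, because $|\Phi(z)|e^{-|z|^2}$ is the product of the two moduli in the statement, each of which is at most 1.

The hypotheses of the claim remain true for $P_kf,P_kh$ when $k$ is large. By (2.2), the corresponding suprema converge to $\omega$. We may therefore assume that $\Phi$ is a polynomial.

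By (2.2) and the Cauchy–Schwarz inequality, $\mathbb E|\Phi(Z)|\le1$, so $\Lambda(1)\le0$. By Lemma 5.1 and (5.3), $\Lambda(1/2)>-s$. Let $m=2+q/s$ and $\theta=\log2/\log m$. Proposition 5.1 gives

$$-s<\Lambda(1/2)\le\theta\Lambda(1/m)+(1-\theta)\Lambda(1)\le\theta\Lambda(1/m).$$

On the other hand,

$$e^{m\Lambda(1/m)}=m^q\pi^{-q}\int_{\mathbb C^q}\big(|\Phi(z)|e^{-|z|^2}\big)^m\,dz\le m^q\omega^{m-1}\,\mathbb E|\Phi(Z)|\le m^q\omega^{m-1}.$$

Since $m\ge2$ and $q/m\le s$, these two estimates yield

$$\log\frac1\omega\le\frac m{m-1}\Big(\frac s{\log2}+\frac qm\Big)\log m\le4.9\,s\log m=4.9\log A.\qquad\square$$

The next lemma is standard. Part (b) is Maurey's sampling argument [24].

**Lemma 5.2.** *Let $\mathscr D=-\mathscr D$ be a nonempty subset of the unit ball of $L^2$. Let $\|f\|_2\le1$ and $M,\tau>0$.*

(a) *Suppose that $\sup_{g\in\mathscr D}\langle g,h\rangle\ge1/M$ whenever $\|h\|_2=1$ and $\langle f,h\rangle>\tau$. Then $\operatorname{dist}(f,M\operatorname{conv}(\mathscr D))\le\tau$.*

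(b) *For every $n\ge1$,*

$$\inf_{g_j\in\mathscr D}\Big\|f-\frac Mn\sum_{j=1}^ng_j\Big\|_2\le\operatorname{dist}(f,M\operatorname{conv}(\mathscr D))+\frac M{\sqrt n}.$$

**Proof.** (a) Let $p$ be the point nearest to $f$ in the closure of $M\operatorname{conv}(\mathscr D)$. If $\|f-p\|_2>\tau$, then $h=(f-p)/\|f-p\|_2$ satisfies

$$\langle f,h\rangle-M\sup_{g\in\mathscr D}\langle g,h\rangle=\|f-p\|_2>\tau.$$

The supremum is nonnegative, so $\langle f,h\rangle>\tau$. Since $\langle f,h\rangle\le1$, the supremum is less than $1/M$. This contradicts the hypothesis.

(b) Any $g\in\operatorname{conv}(\mathscr D)$ is the mean of a random element of $\mathscr D$. The average of $n$ independent copies has mean square distance at most $1/n$ from $g$. $\square$

**Proof of Theorem 3.1.** The kernel associated with $\operatorname{Re}(ce^{z\cdot x})$ has rank at most 2, which gives the lower bound.

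For the upper bound, let $\mathscr D=\{\operatorname{Re}(c\kappa_z):|c|=1,\ z\in\mathbb C^q\}$. By Proposition 5.2, Lemma 5.2(a) applies with $M=A^5$ and $\tau=\rho_r(f)+\varepsilon/3$. If $N\ge A^{13}$, then $M/\sqrt N\le A^{-3/2}\le\varepsilon/3$ by (3.2). Lemma 5.2(b) now gives (3.3). $\square$

**Proof of Theorem 3.2(a).** Let $n=\lceil A^{13}\rceil\le A^{14}$ and $k=\lceil9/\varepsilon^2\rceil\le A^4$. By (1.4) and (3.3),

$$\inf_{g\in\mathscr X_n}\|f-P_kg\|_2\le\rho_r(f)+\varepsilon.\tag{5.4}$$

The function $\operatorname{Re}(ce^{z\cdot x})$ depends only on the projection of $x$ onto the span of $\operatorname{Re}z$ and $\operatorname{Im}z$. Its image under $P_k$ is therefore a polynomial of degree less than $k$ in at most two linear forms.

Such a polynomial is a sum of $k$ ridge polynomials of degree less than $k$. Indeed, by the Vandermonde determinant, the $j$th powers of $k$ pairwise independent linear forms on $\mathbb R^2$ span the forms of degree $j$ for every $j<k$. Hence $P_kg\in\mathscr R_{nk}$, and $nk\le A^{18}$. $\square$

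To remove the dependence on $q$, we show that a small value of $\rho_r(f)$ forces $f$ to depend essentially on few variables. The subspace used is the active subspace of [8].

**Proposition 5.3.** *Let $f\in\mathscr W$, and let $d$ be an integer with $1\le d<q$. There is a subspace $U$ of dimension $d$ such that*

$$\|f-f_U\|_2\le(1+\sqrt2)\,\rho_r(f)+r/\sqrt d.\tag{5.5}$$

**Proof.** The matrix $\int\nabla f\,\nabla f^{T}d\gamma$ has trace at most 1. Let $U$ be spanned by eigenvectors for its $d$ largest eigenvalues. Then

$$\|\partial_\theta f\|_2\le d^{-1/2}\qquad\text{for all unit vectors }\theta\perp U.\tag{5.6}$$

We show that (5.6) implies (5.5). Condition (5.6) is inherited by $P_kf$, and both sides of (5.5) are continuous in $f\in L^2$. So we may assume that $f$ is a polynomial. After a rotation, $U$ is spanned by the first $d$ coordinate vectors.

On polynomials in $(x,y)$, let $a_i=\partial/\partial x_i$ and $b_i=\partial/\partial y_i$. Their Gaussian adjoints are $a_i^*=x_i-a_i$ and $b_i^*=y_i-b_i$. Put

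$$\mathcal N=\sum_{i>d}(a_i^*a_i+b_i^*b_i),\qquad X=\sum_{i>d}(a_i^*b_i+b_i^*a_i).$$

The operator $\mathcal N$ multiplies a product of Hermite polynomials by its degree in the variables $x_i,y_i$, $i>d$. The operator $X$ is symmetric, preserves the eigenspaces of $\mathcal N$, and vanishes on $\ker\mathcal N$. Define

$$Y=\int_0^\infty Xe^{-t\mathcal N}dt.$$

Thus $Y=X/\ell$ on the eigenspace with eigenvalue $\ell\ge1$, and $Y=0$ on $\ker\mathcal N$. Since

$$\mathcal N\pm X=\sum_{i>d}(a_i\pm b_i)^*(a_i\pm b_i)\ge0,$$

the symmetric operator $Y$ satisfies $|\langle Yp,p\rangle|\le\|p\|^2$ in $L^2(\gamma\times\gamma)$.

We have $(a_i-b_i)K_f=0$, and hence $XK_f=\mathcal NK_f$. The projection of $K_f$ onto $\ker\mathcal N$ is $K_{f_U}$. It follows that $YK_f=K_{f-f_U}$.

Write $\beta=\|f-f_U\|_2$ and $\rho=\rho_r(f)$. Let $\Theta=\sum_{j\le r}\lambda_j\,g_j\otimes g_j$, where the $g_j$ are orthonormal eigenfunctions of $H_f$ and terms with $\lambda_j=0$ are omitted. The remaining $g_j$ are polynomials. The difference $R=K_f-\Theta$ has norm $\rho$, so

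$$\langle Y\Theta,\Theta\rangle=\beta^2-2\langle K_{f-f_U},R\rangle+\langle YR,R\rangle\ge\beta^2-2\beta\rho-\rho^2.\tag{5.7}$$

We now bound the left side from above. Write $e^{-t\mathcal N}=T_t\otimes T_t$, where $T_t$ is a symmetric contraction with $a_iT_t=e^{-t}T_ta_i$ for $i>d$. Then

$$\langle Xe^{-t\mathcal N}(g_j\otimes g_j),g_l\otimes g_l\rangle=2e^{-t}\sum_{i>d}\langle a_ig_l,T_tg_j\rangle\langle a_ig_j,T_tg_l\rangle.\tag{5.8}$$

Differentiating $\lambda_jg_j=H_fg_j$ gives $\lambda_j\partial_\theta g_j=2^{-1/2}H_{\partial_\theta f}\,g_j$. By (5.6), the vector $(\lambda_j\langle a_ig_j,p\rangle)_{i>d}$ therefore has length at most $(2d)^{-1/2}$ whenever $\|p\|_2\le1$.

After multiplication by $\lambda_j\lambda_l$, expression (5.8) is thus at most $e^{-t}/d$ in modulus. Integrating over $t$ and summing over $j,l$ gives $\langle Y\Theta,\Theta\rangle\le r^2/d$. With (5.7), this yields $(\beta-\rho)^2\le2\rho^2+r^2/d$, and (5.5) follows. $\square$

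**Proof of Theorem 3.2(b).** Let $d=\min(q,\lceil r^2/\varepsilon^2\rceil)$. Take $U$ from Proposition 5.3 if $d<q$, and $U=\mathbb R^q$ otherwise. Then

$$\|f-f_U\|_2\le(1+\sqrt2)\rho_r(f)+\varepsilon.$$

As a function on $U$, $f_U$ belongs to $\mathscr W$. Also $\rho_r(f_U)\le\rho_r(f)$, because conditional expectation in $x$ and $y$ increases neither norm nor rank. Since $2+d/s\le9r^2/\varepsilon^2=e^{2s}$, the constant $A$ for dimension $d$ is at most $e^{2s^2}$.

By part (a), $f_U$ is at distance at most $\rho_r(f)+\varepsilon$ from the sums of $N$ ridge functions on $U$. The function $f-f_U$ is orthogonal to all functions on $U$, so

$$E_N(f)\le\sqrt{(1+\sqrt2)^2+1}\;\rho_r(f)+\sqrt2\,\varepsilon\le3\rho_r(f)+2\varepsilon.\qquad\square$$

**Proof of Corollary 3.1.** Theorems 1.1 and 3.2(a), applied to $f_q/L_q$, give

$$r(f_q,\varepsilon)\le\lceil4L_q^2/\varepsilon^2\rceil\,n(f_q,\varepsilon/2),\qquad\log n(f_q,\varepsilon)\le19\,s'\log(2+q/s'),$$

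where $s'=\log\big(6L_q\,r(f_q,\varepsilon/2)/\varepsilon\big)$. The first inequality transfers each property from $n$ to $r$.

For the converse, note that if $t\ge q$ and $s'=o(t)$, then $s'\log(2+q/s')=o(t)$. Use this with $t=q$ for (a) and with $t=q+1/\varepsilon$ for (b). For (c), use $\log(2+q/s')\le\log(2+q)$. $\square$

**Proof of Theorem 3.3.** Let $d=\lfloor q/2\rfloor$ and $B=\binom dj$. For $S\subseteq\{1,\dots,d\}$, write $S+d$ for its translate by $d$, and put

$$f_0=B^{-1/2}\sum_{|S|=j}x_Sx_{S+d},\qquad f=3^{-j}f_0.$$

We have $\|f_0\|_2=1$, $\|f_0\|_4\le3^j$, and $\|\nabla f_0\|_2=\sqrt{2j}$. Hence $f\in\mathscr W_4$.

Since $f_0$ is multilinear of degree $2j$, the projection of $K_{f_0}$ onto the functions of $x$ alone is $2^{-j}f_0(x)$. This kernel has rank one, so

$$\rho_1(f_0)\le\sqrt{1-4^{-j}}\le1-4^{-j}/2.$$

The monomials $x_Sx_{T+d}$, $|S|=|T|=j$, are orthonormal. Arrange the corresponding coefficients of a function in a $B\times B$ matrix. For $f_0$ this matrix is $B^{-1/2}I$. For a ridge function it has rank at most one, by (2.1). Schmidt's theorem gives $E_N(f_0)^2\ge1-N/B$, and hence $E_N(f_0)\ge1-N/B$.

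The inequality $E_N(f)\le\rho_1(f)+\varepsilon$ thus forces $1-N/B\le1-4^{-j-1}$. Therefore

$$N\ge4^{-j-1}B\ge\Big(\frac q{48j}\Big)^j\ge(q/j)^{j/2}.$$

Finally, $s=(j+1)\log12$ lies between $2j$ and $5j$, so $A\le(q/j)^{5j}$. $\square$

**Proof of Theorem 3.4.** Let $K$ be a kernel on the product of two probability spaces with measures $\mu,\nu$, and let $V=\iint K^4\,d\mu\,d\nu<\infty$. Its squared distance from the kernels of rank at most $r$ is

$$\operatorname{tr}C-\max_Q\operatorname{tr}(QC),\qquad C=\int K(x,\cdot)\otimes K(x,\cdot)\,d\mu(x),$$

where $Q$ ranges over orthogonal projections of rank at most $r$ on $L^2(\nu)$.

Replace $\mu$ by the empirical measure of $m$ independent samples, and let $\hat C$ be the resulting operator. Both $\mathbb E|\operatorname{tr}(\hat C-C)|^2$ and $\mathbb E\|\hat C-C\|_{HS}^2$ are at most

$$m^{-1}\int\|K(x,\cdot)\|_{L^2(\nu)}^4\,d\mu(x)\le V/m.$$

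Since $\|Q\|_{HS}\le\sqrt r$, the squared distance changes by at most $(1+\sqrt r)\sqrt{V/m}$ in mean absolute value.

Apply this to $K_f$ first in the variable $x$, and then, conditionally on the $x_i$, in the variable $y$. In both steps $\mathbb EV\le1$. The total change is at most $2(1+\sqrt r)/\sqrt m\le4\sqrt{r/m}$. $\square$

For Theorem 4.1 we must replace the unbounded function $\kappa_z$ by a half-space. Here it matters that Proposition 5.2 gives the same $z$ for $f$ and $h$, since the regularity of $f$ controls the location of $z$.

**Lemma 5.3.** *Let $f\in\mathscr W_4$, $\|h\|_2\le1$, and $0<\eta\le1$. If $|\int f\kappa_z\,d\gamma|\ge\eta$ and $|\int h\kappa_z\,d\gamma|\ge\eta$ for some $z\in\mathbb C^q$, then $D(h)\ge\eta^{18}/400$.*

**Proof.** Write $z=u+iv$, so that $|\kappa_z(x)|=\exp(u\cdot x-|u|^2)$. Hölder's inequality gives $\eta\le\|\kappa_z\|_{4/3}=e^{-|u|^2/3}$. Thus

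$$e^{2|u|^2}\le\eta^{-6}.\tag{5.9}$$

For a real unit vector $\theta$, integration by parts gives

$$(\theta\cdot\bar z)\int f\kappa_z\,d\gamma=\int(\partial_\theta f)\kappa_z\,d\gamma-\int f(x)\,\theta\cdot(x-2u)\,\kappa_z(x)\,d\gamma(x).$$

The measure $|\kappa_z|^2d\gamma$ is Gaussian with mean $2u$ and identity covariance. Each integral on the right therefore has modulus at most 1. Hence $|u|,|v|\le2/\eta$, and

$$1+|u|+|v|\le5/\eta.\tag{5.10}$$

Write $D=D(h)\le1$. We claim that

$$\Big|\int h(x)e^{i\xi\cdot x}d\gamma(x)\Big|\le3(1+|\xi|)\sqrt D,\qquad\xi\in\mathbb R^q.\tag{5.11}$$

Let $\xi=|\xi|\theta$ with $|\theta|=1$. The function $t\mapsto\int_{\theta\cdot x\ge t}h\,d\gamma$ is bounded by $D$. Integration by parts in $t$ bounds the contribution of the strip $|\theta\cdot x|\le T$ by $2D+2T|\xi|D$. The complement contributes at most $e^{-T^2/4}$, by the Cauchy–Schwarz inequality. Choose $T=2\sqrt{\log(1/D)}$, or let $T\to\infty$ if $D=0$. Since $D\log(1/D)\le1/e$, this proves (5.11).

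Consider the entire function

$$\varphi(\lambda)=\int h(x)\exp(\lambda u\cdot x+iv\cdot x)\,d\gamma(x).$$

It satisfies $|\varphi(\lambda)|\le\exp((\operatorname{Re}\lambda)^2|u|^2)$ and $|\varphi(1)|\ge\eta e^{|u|^2}$. By (5.10) and (5.11), the modulus of $\varphi(\lambda)/(1+\lambda)$ is at most $15\sqrt D/\eta$ on the line $\operatorname{Re}\lambda=0$. It is at most $e^{4|u|^2}/3$ on the line $\operatorname{Re}\lambda=2$, and it is bounded between these lines. The three lines theorem gives

$$\tfrac14\eta^2e^{2|u|^2}\le5\eta^{-1}\sqrt D\,e^{4|u|^2}.$$

With (5.9), we obtain $\sqrt D\ge\eta^9/20$. $\square$

**Proof of Theorem 4.1.** Let $\|h\|_2=1$ and $\langle f,h\rangle>\rho_r(f)+\varepsilon$. Proposition 5.2 and Lemma 5.3 give $D(h)\ge A^{-90}/400\ge A^{-100}$. Lemma 5.2(a) now proves (4.1) for the first pair.

For the second pair, apply this result to $f_U\in\mathscr W_4$, with $U$ as in the proof of Theorem 3.2(b). The constant $A$ for $U$ is at most $e^{2s^2}$, and the two errors combine as in that proof.

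Lemma 5.2(b) gives (4.2) with characteristic functions of half-spaces in place of the neurons. By dominated convergence, $\phi(\lambda(\theta\cdot x-b))$ tends in $L^2$ to the characteristic function of $\{\theta\cdot x\ge b\}$ as $\lambda\to\infty$. This proves (4.2). $\square$

**Proof of Theorem 4.2.** Multiplication by $(2\pi)^{q/4}e^{|x|^2/4}$ is an isometry from $L^2(\mathbb R^q,dx)$ onto $L^2(\gamma)$. It takes $g$ to $f$ and $\nabla g+xg/2$ to $\nabla f$, so $f\in\mathscr W$. It takes $\mathscr G_n$ onto the set of combinations of $n$ real exponentials $e^{a\cdot x}$. Each of these has a kernel of rank one, which gives $\rho_n(f)\le G_n(g)$.

The approximants in (5.4) are sums of at most $A^{18}$ ridge polynomials of degree less than $k\le A^4$. For each $l<k$, we have $((e^{\delta t}-1)/\delta)^l\to t^l$ in $L^2(\gamma_1)$ as $\delta\to0$. Every such ridge polynomial is therefore a limit of combinations of $k$ real exponentials. Hence $A^{22}$ exponentials suffice. $\square$
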